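\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[breaklinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Pts}{\mathsf{P}}
\newcommand{\Qts}{\mathsf{Q}}
\newcommand{\Fam}{\mathcal{F}}
\newcommand{\dem}{\mathsf{dem}}
\newcommand{\Fail}{\mathrm{fail}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\VC}{\textsf{VC}}
\newcommand{\LP}{\textsf{LP}}
\newcommand{\FPT}{\mathsf{FPT}}
\newcommand{\Wone}{\mathsf{W[1]}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\emphi}[1]{\textbf{\emph{#1}}}

\begin{document}

\title{A $(d+1)$-Approximation for Geometric Set Multi-Cover\\ in
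  Fixed-Parameter Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We study geometric set cover and set multi-cover, parameterized by
  the size $k$ of an optimal solution. For set systems of bounded
  \VC{} dimension, $\eps$-nets give an $O(\log k)$ approximation. We
  show that in fixed-parameter time the logarithm can be replaced by a
  constant, and we determine the constant. Suppose that every $\ell$
  ranges split the points into $O(\ell^d)$ cells, as shapes of
  constant description complexity in $\RR^d$ do. Then a multi-cover of
  size at most $(d+1)k$ can be computed in time $k^{O(k)}$ times a
  polynomial in the input size. Under the Exponential Time Hypothesis,
  no fixed-parameter algorithm achieves the ratio $d+1-\eps$, even if
  all demands are one and each range is a union of a constant number
  (depending on $d$ and $\eps$) of boxes in $\RR^d$. As an
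  application, we give a randomized $8$-approximation for the art
  gallery problem in simple polygons, in time fixed-parameter in the
  optimal number of guards. The guards may be placed anywhere, and no
  general position assumption is made.
\end{abstract}

\section{Introduction}

In the \emphi{set cover} problem one is given a set $\Pts$ of $n$
points and a family $\Fam$ of $m$ subsets of $\Pts$, called ranges,
and looks for the fewest ranges that together contain every point. In
the \emphi{set multi-cover} problem each point $p$ also has a demand
$\dem(p)$, and must lie in that many distinct chosen ranges. The
greedy algorithm approximates both problems within $1+\ln n$, and a
logarithmic ratio is unavoidable in polynomial time under standard
assumptions \cite{LY94}. It is natural to hope for more when the
optimal size $k$ is small, and to allow \emph{fixed-parameter} running
time, that is, $f(k)(n+m)^{O(1)}$ for a computable function $f$. For
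general set systems this hope fails. Karthik, Laekhanukit and
Manurangsi \cite{KLM19} proved that no ratio depending only on $k$ can
be achieved in such time, unless $\FPT=\Wone$.

Geometric instances are better behaved. Here $\Pts$ lies in $\RR^d$,
and the ranges are shapes such as rectangles, triangles, balls or
halfspaces. More abstractly, the set system has bounded \VC{}
dimension. Clarkson \cite{Cla93} and Br\"onnimann and Goodrich
\cite{BG95} used reweighting and $\eps$-nets to obtain an $O(\log k)$
approximation in polynomial time. Chekuri, Clarkson and Har-Peled
\cite{CCH12} proved the same bound for multi-cover. Better ratios are
known for shapes whose unions have near-linear complexity
\cite{CV07,CCH12,CGKS12,BP16}, and there are approximation schemes in
some cases, such as disks \cite{MR10}. Already for axis-parallel
rectangles in the plane, or halfspaces in $\RR^4$, the best ratio
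known is $O(\log k)$; see the table in \cite{BCM26}. For these shapes
the logarithm is the integrality gap of the natural \LP{} relaxation,
by the lower bounds of Pach and Tardos \cite{PT13}.

To our knowledge, fixed-parameter time has not so far led to a better
ratio for bounded \VC{} dimension. Finding an optimal cover is
$\Wone$-hard, for unit squares \cite{Mar05} and for set systems of
very small \VC{} dimension \cite{BKMN16}. Badanidiyuru, Kleinberg and
Lee \cite{BKL12} gave a fixed-parameter approximation scheme for
covering as many points as possible by $k$ ranges, which was recently
improved by Bhore, Chan and Manurangsi \cite{BCM26}. Such a scheme
leaves a small fraction of the points uncovered, and repeating it
until none remain takes a number of rounds that grows with $n$. On the
negative side, Kundu, Saha, Saurabh and Upasana \cite{KSSU26} rule out
fixed-parameter ratios below two for partial set cover in \VC{}
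dimension seven. Lin and Zheng \cite{LZ26} prove near-logarithmic
hardness for parameterized set cover, and also analyze the \VC{}
dimension of their hard instances. This leaves two questions. Does
bounded \VC{} dimension allow a constant ratio in fixed-parameter
time? If so, what is the best constant?

\paragraph{Our results.}
We answer both questions in terms of the exponent $d$ for which every
$\ell$ ranges split the points into $O(\ell^d)$ cells. Every set
system of bounded \VC{} dimension has such an exponent. For shapes of
constant description complexity, the dimension of the ambient space
serves as one.
\begin{itemize}
\item A $(\lfloor d\rfloor+1)$-approximation for set multi-cover with
  arbitrary demands, in expected time
  $k^{O(1)}(n+m)\log n+k^{O(k)}\log n$ (Theorem~\ref{thm:main}). There
  is also a deterministic fixed-parameter version. If the ranges have
  weights, the same ratio holds against the cheapest solution with at
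  most $k$ ranges. In particular, the ratio is $3$ for all planar
  shapes of constant description complexity. The complexity of the
  shapes affects only the running time.

\item A matching lower bound for every integer $d\ge1$ and every
  $\eps>0$ (Theorem~\ref{thm:hard}). Under the Exponential Time
  Hypothesis (ETH), the ratio $d+1-\eps$ cannot be achieved in
  fixed-parameter time for covering points in $\RR^d$ by unions of
  $s$ boxes, where $s$ is a constant depending on $d$ and $\eps$. If
  $s$ is treated as a second parameter, which our algorithm permits,
  then $\FPT\ne\Wone$ suffices.

\item A randomized fixed-parameter $8$-approximation for the art
  gallery problem in simple polygons (Theorem~\ref{thm:gallery}).
  This is the continuous problem, in which the guards are arbitrary
  points of the polygon and must see all of it.
\end{itemize}

The running time in the first result is polynomial when
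$k=O(\log n/\log\log n)$, but not in general. This cannot be avoided
for $d\ge2$. Set systems in which two ranges share at most one point
have exponent $d=2$, and they admit no $o(\log n)$ approximation in
randomized polynomial time unless
$\mathsf{NP}\subseteq\mathsf{ZTIME}(n^{O(\log\log n)})$ \cite{KAR00}.

The algorithm is short, and its ingredients are known. It solves small
random subproblems exactly and reweights the points, as in Clarkson's
algorithm for linear programming \cite{Cla95}. It then combines a few
of the resulting solutions, using the counting argument behind
Matou\v{s}ek's fractional Helly theorem \cite{Mat04}. A related step
appears in the sample compression scheme of Moran and Yehudayoff
\cite{MY16}, who combine a number of hypotheses proportional to the
dual \VC{} dimension. Our observation is that these tools should be
applied to entire solutions rather than to single ranges. Passing from
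ranges to solutions increases the \VC{} dimension, but does not change
the exponent $d$.

\section{Preliminaries}

\subsection{Problem statement and notation}

An instance consists of a set system $(\Pts,\Fam)$, an integer demand
$\dem(p)\ge0$ for each point, and a weight $w(r)\ge0$ for each range.
We assume $n\ge2$, and that testing whether a point lies in a range
takes constant time. Logarithms are to base two.

\begin{defn}
  The \emphi{depth} of a point $p$ in $S\subseteq\Fam$ is the number
  of ranges of $S$ that contain $p$. We say that $S$ \emphi{fails} at
  $p$ if this depth is less than $\dem(p)$, and write $\Fail(S)$ for
  the set of such points. The family $S$ is a \emphi{cover} of
  $\Qts\subseteq\Pts$ if it fails at no point of $\Qts$, and a
  \emphi{$k$-cover} if also $|S|\le k$. The minimum weight of a
  $k$-cover of $\Pts$ is denoted by $\opt_k$, and is infinite if there
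  is no $k$-cover.
\end{defn}

\subsection{Cells, \texorpdfstring{\VC{}}{VC} dimension and nets}

\begin{defn}
  Two points are in the same \emphi{cell} of $S\subseteq\Fam$ if they
  lie in exactly the same ranges of $S$. For rational $C,d\ge1$, a set
  system is \emphi{$(C,d)$-bounded} if, for all $\ell\ge1$, every
  family of at most $\ell$ ranges has at most $C\ell^d$ cells.
\end{defn}

In other words, the dual shatter function is at most $C\ell^d$. A
shape in $\RR^d$ has \emph{constant description complexity} if it is a
Boolean combination of $O(1)$ polynomial inequalities of degree
$O(1)$. Since $\ell$ polynomials of bounded degree in $d$ variables
have $O(\ell^d)$ sign patterns \cite{PR93}, such shapes give
$(O(1),d)$-bounded systems.

The \VC{} dimension $\delta$ is the largest size of a set of points on
which the ranges induce all subsets. The dual \VC{} dimension
$\delta^*$ is the largest $\ell$ such that some $\ell$ ranges have
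$2^\ell$ cells. One has $\delta<2^{\delta^*+1}$ and
$\delta^*<2^{\delta+1}$ \cite{Ass83}. By the Sauer--Shelah lemma, the
ranges induce at most $(q+1)^\delta$ subsets on any $q$ points, and
any $\ell$ ranges have at most $(\ell+1)^{\delta^*}$ cells. So a
system of bounded \VC{} dimension is $(C,d)$-bounded for some
constants $C$ and $d$. Conversely, in a $(C,d)$-bounded system both
$\delta^*$ and $\delta$ are bounded in terms of $C$ and $d$.

We use two standard facts about a set system of \VC{} dimension at
most $V\ge1$, with a probability measure on its points.
\begin{itemize}
\item \emph{Nets} \cite{HW87}. For $0<\eta\le1/2$, with probability at
  least $1/2$, a sample of $O((V/\eta)\log(V/\eta))$ independent
  points meets every range of measure greater than $\eta$.
\item \emph{Packings} \cite{Hau95}. For $0<\rho\le 1$, a family of
  ranges whose pairwise symmetric differences have measure at least
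  $\rho$ has at most $e(V+1)(2e/\rho)^V$ members.
\end{itemize}

\subsection{Overview of the approach}

The \LP{} relaxation of set cover can be viewed as a distribution on
single ranges that covers each point with probability at least $1/k$.
Rounding it means finding a $(1/k)$-net of the dual system, and such
nets may need $\Omega(k\log k)$ ranges.

We compute a stronger object: a distribution on families of $k$ ranges
that fails at each point with probability at most $1/k^{c}$, for a
suitable constant $c$. Finding this distribution is the step that
takes time exponential in $k$. Rounding it is easy, since the union of
$\lfloor d\rfloor+1$ independent samples turns out to be a cover with
probability at least $1/2$.

\section{Multi-cover in spaces with few cells}
\label{sec:main}

Our main result is the following. In this section the constants in the
$O(\cdot)$ notation depend only on $C$ and $d$, and $k$ is read as
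$\max(k,2)$ in asymptotic bounds.

\begin{theorem}
  \label{thm:main}
  Consider a multi-cover instance on a $(C,d)$-bounded set system, and
  let $t=\lfloor d\rfloor+1$. There is a Las Vegas algorithm that,
  given $k\ge1$, either correctly reports that $\Pts$ has no
  $k$-cover, or returns a cover with at most $tk$ ranges and weight at
  most $t\cdot\opt_k$. Its expected running time is
  \[
    k^{O(1)}(n+m)\log n+k^{O(k)}\log n .
  \]
  The same guarantee can be obtained deterministically, in time
  $k^{O(k)}$ times a polynomial in $n+m$ whose degree is an absolute
  constant.
\end{theorem}

Running the algorithm for $k=1,2,\ldots$ until it returns a cover
gives a $t$-approximation for the minimum cardinality problem. For the
rest of the section, set
\[
  M=\Bigl\lceil\bigl(4Ct^tk^d\bigr)^{1/(t-d)}\Bigr\rceil
  \qquad\text{and}\qquad \eta=\frac1{6M}.
\]
Then $t\le M=k^{O(1)}$, and $M=O(k^d)$ if $d$ is an integer. The
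choice of $M$ ensures that
\begin{equation}
  \label{eq:M}
  \binom Mt\;\ge\;(M/t)^t\;\ge\;4C(Mk)^d .
\end{equation}

\subsection{Combining near-covers}

\paragraph{Geometric intuition.}
Think of covering points in the plane by triangles, and of a
near-cover as a slightly perturbed optimal solution. It fails on thin
slivers along the edges of its triangles. The slivers of two
near-covers may cross, so their union can still fail at a few spots.
For three near-covers to fail together, three slivers have to pass
through one spot. Among $M$ near-covers there are about $M^3$ triples,
but their arrangement has only about $(Mk)^2$ cells. If no point is in
many slivers, there are too few cells to spoil all the triples.

\paragraph{The formal statement.}
The following proof is Matou\v{s}ek's double counting argument
\cite{Mat04}, applied to the sets $\Fail(S)$.

\begin{lemma}
  \label{lem:combine}
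  Let $S$ be a random family of at most $k$ ranges such that
  $\Pr[p\in\Fail(S)]\le1/(2M)$ for every $p\in\Pts$. With probability
  at least $1/2$, the union of $t$ independent copies of $S$ is a
  cover of $\Pts$.
\end{lemma}

\begin{proof}
  Let $\beta$ be the probability that $t$ independent copies all fail
  at some common point. If they do not, their union is a cover. So it
  suffices to prove $\beta\le1/2$.

  Take $M$ independent copies $S_1,\ldots,S_M$, and for each point $p$
  let $J(p)=\{i : p\in\Fail(S_i)\}$. Call a $t$-element set
  $I\subseteq\{1,\ldots,M\}$ \emph{realized} if $I=J(p)$ for some $p$.
  Fix $I$, and expose the copies $S_i$ with $i\in I$. With probability
  $\beta$ they fail at a common point; let $p$ be the first such
  point. The other copies are independent of $p$, so with conditional
  probability at least $1-M/(2M)=1/2$ none of them fails at $p$. Hence
  $I$ is realized with probability at least $\beta/2$.

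  Two points in the same cell of $S_1\cup\cdots\cup S_M$ have the same
  depth in each $S_i$. Their sets $J(\cdot)$ are therefore nested, in
  the order of their demands. Distinct $t$-element sets are not
  nested, so each cell accounts for at most one realized set. There
  are at most $C(Mk)^d$ cells. Taking expectations gives
  $\frac\beta2\binom Mt\le C(Mk)^d$, and \eqref{eq:M} yields
  $\beta\le1/2$.
\end{proof}

\subsection{Computing one near-cover}

\begin{lemma}
  \label{lem:near}
  There is a number $q=O(kM\log^2 k)$ with the following property.
  Given a probability measure $\mu$ on $\Pts$, one can compute, in
  expected time $k^{O(1)}(n+m)+k^{O(k)}$, one of the following:
  \begin{enumerate}
  \item[(i)] a set of at most $q$ points that has no $k$-cover;
  \item[(ii)] a family $S$ with $|S|\le k$, $w(S)\le\opt_k$ and
    $\mu(\Fail(S))\le\eta$.
  \end{enumerate}
\end{lemma}

\begin{proof}
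  Let $\delta=O(1)$ be a positive upper bound on the \VC{} dimension
  of $(\Pts,\Fam)$. Consider the set system formed by all the sets
  $\Fail(S)$ with $|S|\le k$. For a set $A$ of $a$ points,
  $\Fail(S)\cap A$ is determined by the multiset of traces $r\cap A$,
  for $r\in S$. It therefore takes at most $(a+2)^{\delta k}$ values,
  and so this set system has \VC{} dimension $O(k\log k)$. For a
  suitable $q=O(kM\log^2k)$, with probability at least $1/2$, a sample
  $\Qts$ of $q$ points drawn from $\mu$ meets every such set
  $\Fail(S)$ of measure greater than $\eta$.

  We solve the problem on $\Qts$ exactly. Group the ranges by their
  trace on $\Qts$, and keep only the $k$ cheapest ranges of each group
  (all of them, if there are fewer). This does not change the minimum
  weight of a $k$-cover of $\Qts$. At most $k(q+1)^\delta$ ranges
  remain, and we try all subfamilies of size at most $k$, in time
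  $k^{O(k)}$.

  If $\Qts$ has no $k$-cover, we return $\Qts$. Otherwise let $S$ be a
  cheapest one. Every $k$-cover of $\Pts$ covers $\Qts$, so
  $w(S)\le\opt_k$. As $\Fail(S)$ misses $\Qts$, a successful sample
  gives $\mu(\Fail(S))\le\eta$. We check this inequality in $O(nk)$
  time, and start again if it is false. The expected number of trials
  is at most two.
\end{proof}

The deterministic counterpart replaces ranges by nearby
representatives, in the spirit of the maximum coverage schemes of
\cite{BKL12,BCM26}.

\begin{lemma}
  \label{lem:near:det}
  Given $\mu$, one can deterministically either conclude that $\Pts$
  has no $k$-cover, or find a family $S$ as in
  Lemma~\ref{lem:near}(ii), in time $O(m^2n)+k^{O(k)}n$.
\end{lemma}

\begin{proof}
  Define the distance between two ranges as the measure of their
  symmetric difference, and let $\rho=\eta/(2k)$. Greedily choose a
  maximal family of centers at pairwise distance at least $\rho$. By
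  the packing bound there are $k^{O(1)}$ centers. Assign each range to
  a center at distance less than $\rho$, and keep the $k$ cheapest
  ranges of each cluster. Among the families of at most $k$ kept
  ranges that fail on measure at most $\eta$, return a cheapest one.
  If there is none, report that there is no $k$-cover.

  To see that this is correct, let $S^*$ be a cheapest $k$-cover. If
  $S^*$ has $j$ ranges in a cluster, replace them, one for one, by the
  $j$ cheapest ranges of that cluster. The weight does not increase.
  The depth of a point can change only inside one of at most $k$
  symmetric differences, whose total measure is at most
  $2k\rho=\eta$.
\end{proof}

\subsection{The algorithm}

Give every point mass one, and let $R=\lceil\eta^{-1}\log n\rceil$.
\begin{enumerate}
\item For $i=1,\ldots,R$, apply Lemma~\ref{lem:near} to the measure
  proportional to the current masses. If it finds a set with no
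  $k$-cover, report this and stop. Otherwise let $S_i$ be the family
  it returns, and double the mass of every point of $\Fail(S_i)$.
\item Draw $t$ of the families $S_1,\ldots,S_R$, independently and
  uniformly. If their union is a cover, return it. Otherwise repeat
  this step.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  A report that there is no $k$-cover is clearly correct. A returned
  cover is a union of $t$ families, each of size at most $k$ and
  weight at most $\opt_k$. It remains to bound the running time.

  Each round multiplies the total mass by at most
  $1+\eta\le2^{2\eta}$. If $j$ of the families $S_i$ fail at a point,
  then its final mass is $2^j$, and $2^j\le n2^{2\eta R}$. Hence
  \[
    j\;\le\;\log n+2\eta R\;\le\;3\eta R\;=\;\frac{R}{2M}.
  \]
  So Lemma~\ref{lem:combine} applies to a uniformly random $S_i$, and
  the second step takes at most two trials in expectation. The first
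  step has $R=k^{O(1)}\log n$ rounds, and all masses are integers with
  $O(\log n)$ bits. This gives the stated bound.

  For the deterministic version, use Lemma~\ref{lem:near:det} in the
  first step, and try all $R^t$ choices in the second. Since
  $(\log n)^t=O(n)$, there are at most $k^{O(1)}n$ choices.
\end{proof}

The algorithm also proves a Helly-type statement. The existence of
some bound $q$ independent of $n$ can alternatively be deduced by
applying the $(p,q)$-theorem of \cite{Mat04} to the sets $\Fail(S)$.

\begin{corollary}
  Let $d$ be an integer. There is $q=O(k^{d+1}\log^2k)$ such that, in
  a $(C,d)$-bounded instance, if every set of at most $q$ points has a
  $k$-cover, then $\Pts$ has a cover of size at most $(d+1)k$. If $C$
  is sufficiently large in terms of $d$, then the bound $(d+1)k$
  cannot be lowered, however large $q$ is chosen.
\end{corollary}

\begin{proof}
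  Under the hypothesis, outcome (i) of Lemma~\ref{lem:near} never
  occurs, so the algorithm returns a cover. For the second statement,
  take $N>qd$ and the grid $\{1,\ldots,N\}^d$ with unit demands. For
  each $a\le N$, form the range of all points with no coordinate equal
  to $a$. Any $q$ points lie in a common range. The ranges of any
  $a_1,\ldots,a_d$ all miss the point $(a_1,\ldots,a_d)$. Now take $k$
  disjoint translates of this instance. Each range is a union of at
  most $2^d$ boxes in $\RR^d$, so the constant $C$ depends only on
  $d$.
\end{proof}

\section{Hardness of improving the ratio}

In this section all demands and weights are one, and boxes are
axis-parallel. The algorithms considered are deterministic, and $f$
denotes an arbitrary computable function.

\begin{theorem}
  \label{thm:hard}
  Fix an integer $d\ge1$ and $\eps>0$. Given an integer $k$, a set of
  points in $\RR^d$, and ranges that are each a union of at most $s$
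  boxes, consider the problem of distinguishing instances that have a
  cover of size at most $k$ from instances that have no cover of size
  at most $(d+1-\eps)k$.
  \begin{enumerate}
  \item[(A)] There is a constant $s=s(d,\eps)$ for which the problem
    cannot be solved in time $f(k)(n+m)^{O(1)}$, unless ETH fails.
  \item[(B)] If $s$ is part of the input, the problem cannot be solved
    in time $f(k,s)(n+m)^{O(1)}$, unless $\FPT=\Wone$.
  \end{enumerate}
\end{theorem}

These instances are $(C,d)$-bounded with $C$ depending only on $s$ and
$d$. Thus Theorem~\ref{thm:main} achieves the ratio $d+1$ within both
time bounds.

As in \cite{LY94}, we reduce from label cover. The usual gadgets for
that reduction have far too many cells. We use instead the grid from
the preceding corollary, which a vertex can cover by itself with $d+1$
ranges, but not with $d$.

\subsection{Label cover with lists}

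A \emphi{label cover instance} is a bipartite multigraph $(X,Y,E)$ in
which all vertices of $X$ have the same degree $\Delta_X\ge1$, and all
vertices of $Y$ have the same degree $\Delta_Y\ge1$. Each vertex $v$
has a finite nonempty set $\Sigma_v$ of labels. Each edge $e=xy$ has
maps $\pi_{e,x}:\Sigma_x\to\ZZ$ and $\pi_{e,y}:\Sigma_y\to\ZZ$. Labels
$b\in\Sigma_x$ and $a\in\Sigma_y$ \emph{agree along $e$} if
$\pi_{e,x}(b)=\pi_{e,y}(a)$. The instance is \emph{satisfiable} if one
can choose one label per vertex so that the labels agree along every
edge.

\begin{defn}
  Given lists $L_x\subseteq\Sigma_x$ for $x\in X$, a vertex $y\in Y$
  is \emphi{supported} if it has a label that, along every edge
  $e=xy$, agrees with some member of $L_x$. The instance is
  \emphi{$(h,\gamma)$-sound} if, whenever $\sum_x|L_x|\le h|X|$, at
  most $\gamma|Y|$ vertices are supported.
\end{defn}

The next lemma is assembled from known techniques. Part (B) follows
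the threshold graph constructions of Lin \cite{Lin19} and of Karthik
and Livni Navon \cite{KN21}.

\begin{lemma}
  \label{lem:label}
  Fix an integer $h\ge1$ and $0<\gamma<1$. Satisfiable instances
  cannot be distinguished from $(h,\gamma)$-sound ones in
  fixed-parameter time, with parameter $|E|$,
  \begin{enumerate}
  \item[(A)] under ETH, even if $\Delta_X$ and $\Delta_Y$ are bounded
    by a constant depending on $h$ and $\gamma$;
  \item[(B)] if $\FPT\ne\Wone$, with no restriction on the degrees.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (A) Guruswami, Lin, Ren, Sun and Wu \cite{GLRSW24} proved the
  following under ETH. For some absolute $\eps_0>0$, no algorithm that
  is fixed-parameter in the number of variables can distinguish
  satisfiable binary constraint satisfaction instances from those in
  which every assignment violates at least an $\eps_0$ fraction of the
  constraints. Here there is at most one constraint per pair of
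  variables, and the alphabet is part of the input. Expander
  replacement \cite[Section~4]{Din07} makes the constraint graph
  $D$-regular for an absolute constant $D$. It keeps the alphabet,
  creates two variables per original constraint, preserves
  satisfiability, and loses only an absolute constant factor in
  $\eps_0$.

  Let $X$ be the variables and $Y$ the constraints. The labels of a
  constraint are the pairs of values that satisfy it; we may assume
  there is at least one. This is a projection game with degrees $D$
  and $2$, whose value is either $1$ or at most $1-\eps_1$, for an
  absolute $\eps_1>0$. By Rao's theorem \cite{Rao11}, in the second
  case its $j$-fold parallel repetition has value at most
  $\exp(-\Omega(\eps_1^2j))$, independently of the alphabet. Choose a
  constant $j$ for which this is at most $\gamma^2/h$. The repeated
  instance has polynomial size and degrees $D^j$ and $2^j$, and its
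  number of edges is bounded by a function of the original parameter.

  We claim that value at most $\gamma^2/h$ implies
  $(h,\gamma)$-soundness. Suppose that lists with
  $\sum_x|L_x|\le h|X|$ support more than $\gamma|Y|$ vertices. Give
  each supported vertex a label that witnesses this, and give each $x$
  with a nonempty list a random member of $L_x$. For a uniformly
  random edge $xy$, let $Z$ indicate that $y$ is supported. By
  regularity, $\Ex[Z]>\gamma$ and $\Ex[|L_x|]\le h$. By the
  Cauchy--Schwarz inequality (reading $0/0$ as $0$), the expected
  fraction of agreeing edges is at least
  \[
    \Ex\bigl[Z/|L_x|\bigr]\;\ge\;
    \frac{\Ex[Z]^2}{\Ex[Z\,|L_x|]}\;>\;\frac{\gamma^2}{h},
  \]
  a contradiction.

  (B) We reduce from finding a clique of size $\kappa\ge2$ in a graph
  with $N$ vertices and at least one edge. Let $H=h\kappa^2$ and
  $T=\lceil\kappa H^2/\gamma\rceil$. Choose a prime field $\mathbb F$
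  whose order is between $\max(T,\lceil N^{1/\kappa}\rceil)$ and twice
  this number. Identify the vertices of the graph with distinct
  polynomials over $\mathbb F$ of degree less than $\kappa$.

  Let $X$ be the set of pairs $(i,j)$ with $1\le i<j\le\kappa$. Their
  labels are the ordered pairs $(u,v)$ of adjacent vertices. Let $Y$
  consist of $T$ elements of $\mathbb F$. Their labels are the vectors
  $z\in\mathbb F^\kappa$, of which there are at most $(4T)^\kappa N$.
  Join every $(i,j)$ to every $y$, and let $(u,v)$ agree with $z$ if
  $(u(y),v(y))=(z_i,z_j)$. A clique $v_1,\ldots,v_\kappa$ satisfies
  this instance, through the labels $(v_i,v_j)$ and
  $(v_1(y),\ldots,v_\kappa(y))$.

  Conversely, suppose that lists of total size at most $h|X|$ support
  more than $\gamma T$ elements of $Y$. The lists mention at most $H$
  vertices. Two distinct vertices take equal values at fewer than
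  $\kappa$ field elements, and $\kappa H^2\le\gamma T$. So there is a
  supported $y$ at which all the mentioned vertices take distinct
  values. Let $z$ be its witnessing label, and let $v_i$ be the unique
  mentioned vertex with $v_i(y)=z_i$. Then $(v_i,v_j)$ is in the list
  of $(i,j)$ for all $i<j$, so the graph has a clique of size
  $\kappa$.
\end{proof}

\subsection{The reduction}

Choose an integer $\lambda\ge2$ with
$(d+1)\frac{\lambda-1}{\lambda+1}>d+1-\eps$, and set $h=(d+1)\lambda$
and $\gamma=1/\lambda$. Start from a label cover instance. Replace
each $x\in X$ by $\Delta_X$ copies, each $y\in Y$ by $\lambda\Delta_Y$
copies, and each edge by all the edges between copies of its
endpoints. Copies inherit labels and maps. The new sides have sizes
$|X'|=|E|$ and $|Y'|=\lambda|E|$. With $\Delta=\Delta_X\Delta_Y$, the
degrees are $\lambda\Delta$ in $X'$ and $\Delta$ in $Y'$. Set
$k=(\lambda+1)|E|$.

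\paragraph{Points.}
For $y'\in Y'$, let $A_{y'}$ be the set of pairs $(e,a)$, where $e$ is
an edge at $y'$ and $a$ is a label of $y'$. Sort it first by $e$ and
then by $\pi_{e,y'}(a)$. This identifies $A_{y'}^d$ with a cubical
grid of integer points in $\RR^d$, which we call the grid of $y'$.
Translate these grids so that their bounding cubes are disjoint. Their
union is $\Pts$.

\paragraph{Ranges.}
There is one range for every vertex and every label of that vertex.
\begin{itemize}
\item For $y'\in Y'$, the range $r(y',a)$ consists of the points in
  the grid of $y'$ that have no coordinate with label $a$. This
  excludes $\Delta$ values on each axis, so the range is a union of at
  most $(\Delta+1)^d$ boxes.
\item For $x'\in X'$, the range $r(x',b)$ contains, for each edge
  $e=x'y'$, the points in the grid of $y'$ that have some coordinate
  $(e,a)$ such that $a$ agrees with $b$ along $e$. For fixed $e$ these
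  pairs are consecutive in $A_{y'}$, so the range is a union of at
  most $d\lambda\Delta$ boxes.
\end{itemize}

\begin{claim}
  \label{clm:yes}
  If the label cover instance is satisfiable, then $\Pts$ has a cover
  of size at most $k$.
\end{claim}

\begin{proof}
  Give each copy the label of its original in a satisfying labeling,
  and take the corresponding $k$ ranges. Consider a point in the grid
  of $y'$, and let $a$ be the label of $y'$. If the point is not in
  $r(y',a)$, then it has a coordinate $(e,a)$. It then lies in the
  range chosen for the other endpoint of $e$.
\end{proof}

\begin{claim}
  \label{clm:no}
  If the label cover instance is $(h,\gamma)$-sound, then every cover
  of $\Pts$ has at least $(d+1)(\lambda-1)|E|$ ranges.
\end{claim}

\begin{proof}
  We may assume that the cover has at most $(d+1)\lambda|E|$ ranges.
  For each $x\in X$, designate a copy for which the cover uses the
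  fewest ranges, and let $L_x$ be the labels of those ranges. Then
  $\sum_x|L_x|\le(d+1)\lambda|E|/\Delta_X=h|X|$. By soundness, at
  least $(1-\gamma)|Y'|=(\lambda-1)|E|$ vertices of $Y'$ are copies of
  unsupported vertices. We show that the cover uses at least $d+1$
  ranges of each of them.

  Let $y'$ be a copy of an unsupported $y$, and suppose that the
  labels used at $y'$ are among $a_1,\ldots,a_d$. For each $i$ there
  is an edge $x_iy$ along which $a_i$ agrees with no member of
  $L_{x_i}$. Let $e_i$ be the copy of this edge that joins $y'$ to the
  designated copy of $x_i$. Consider the point
  $((e_1,a_1),\ldots,(e_d,a_d))$ in the grid of $y'$. It lies in none
  of the ranges $r(y',a_i)$. It lies in $r(x',b)$ only if, for some
  $i$, the vertex $x'$ is the designated copy of $x_i$ and $b$ agrees
  with $a_i$ along $e_i$. The cover has no such range, so the point is
  uncovered, a contradiction.
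\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
  By the choice of $\lambda$, the bound in Claim~\ref{clm:no} exceeds
  $(d+1-\eps)k$. The construction takes polynomial time, and we may
  take $s=\max((\Delta+1)^d,d\lambda\Delta)$. Both $k$ and $s$ are
  bounded by functions of $|E|$, and $s$ is a constant when the
  degrees are bounded. The two parts now follow from
  Claims~\ref{clm:yes} and~\ref{clm:no} and the two parts of
  Lemma~\ref{lem:label}.
\end{proof}

\section{Applications}

\subsection{Shapes, graphs and hereditary classes}

Each of the following is an instance of Theorem~\ref{thm:main}. All
running times are fixed-parameter in the size of an optimal solution.
\begin{itemize}
\item A $(d+1)$-approximation for multi-covering points in $\RR^d$ by
  given shapes of constant description complexity.

\item A $(b+1)$-approximation for hitting given shapes, with demands,
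  by points from a given set, if the shapes come from a fixed
  semi-algebraic family with $b$ real parameters. Here each shape is
  viewed as a point of $\RR^b$.

\item A $2$-approximation for dominating set in any class of graphs
  where the neighborhoods induce $O(\ell^{d})$ subsets on every $\ell$
  vertices, for some $d<2$. Graphs of bounded twin-width have this
  property with $d=1$ \cite{BKRTW22}, and the algorithm does not need
  a contraction sequence.
\end{itemize}

We also obtain a dichotomy. Consider a class of set systems that is
closed under deleting points and ranges. If its \VC{} dimension is
bounded, then set cover on it has a constant-factor fixed-parameter
approximation. Otherwise the class contains a copy of every finite set
system, and by \cite{KLM19} no fixed-parameter algorithm achieves a
ratio depending only on $k$, unless $\FPT=\Wone$.

\subsection{Art galleries}

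Let $\Pi$ be a closed simple polygon with $n$ vertices, whose
coordinates are integers of absolute value at most $2^L$, where
$L\ge1$. (Rational coordinates can be scaled to this form.) A point
$g\in\Pi$ \emph{sees} $p$ if the segment $gp$ is contained in $\Pi$.
The art gallery problem asks for the fewest points of $\Pi$, called
guards, that together see all of $\Pi$. It is
$\exists\RR$-complete \cite{AAM22}, and $\Wone$-hard in the number of
guards \cite{BM20}. An $O(\log k)$ approximation is known if the
guards are restricted to a fine grid \cite{EH06}, and for unrestricted
guards under a general position assumption \cite{BM17}.

\begin{theorem}
  \label{thm:gallery}
  There is a Las Vegas algorithm that computes at most $8k$ guards
  that see all of a given simple polygon $\Pi$, where $k$ is the
  minimum possible number. The guards have real algebraic coordinates.
  The expected number of bit operations is $f(k)(nL)^{O(1)}$, for a
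  computable function $f$.
\end{theorem}

Visibility regions in a simple polygon have \VC{} dimension at most
$14$ \cite{GK14}, which would give the ratio $15$. A direct count of
cells does better.

\begin{lemma}
  \label{lem:vis}
  The visibility regions of $\ell$ guards split $\Pi$ into $O(\ell^7)$
  cells, with an absolute constant.
\end{lemma}

\begin{proof}
  Triangulate $\Pi$, and for each guard mark one closed triangle that
  contains it. Also mark the nodes of degree three in the smallest
  subtree of the dual tree that contains the marked triangles. A
  \emph{room} is either a marked triangle, or the union of a connected
  component of unmarked triangles. The \emph{doors} of a room are the
  diagonals it shares with other rooms. There are $O(\ell)$ rooms, and
  an unmarked room has at most two doors.

  For a point $z$ and a door $e$, let $I(z,e)$ be the part of $e$ seen
  by $z$. Since $\Pi$ is simple, this is a closed segment, possibly
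  empty. Fix a room and a point $p$ in it. If the room is the triangle
  marked for a guard $g$, then $g$ sees $p$. Otherwise, any segment
  from $g$ to $p$ inside $\Pi$ meets a door of the room. Thus $g$ sees
  $p$ if and only if the segment $gp$ meets $I(g,e)\cap I(p,e)$ for
  some door $e$ of the room.

  For fixed $g$, this is a condition of constant description
  complexity on $p$ and on the endpoints of the segments $I(p,e)$. In
  a marked triangle $I(p,e)=e$, so there are two real variables. In an
  unmarked room there are at most six: two for $p$, and two for each
  door. So the points of one room lie in $O(\ell^6)$ cells, and we sum
  over the rooms.
\end{proof}

The polygon has infinitely many points, so we first treat the grid
$\Pts_N=\Pi\cap2^{-N}\ZZ^2$. Its size is exponential in $N$, and we
store the masses implicitly, as in \cite{EH06}.

\begin{lemma}
  \label{lem:grid}
  Given $k$ and $N$, one can, in expected time $f(k)(nLN)^{O(1)}$,
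  either conclude that $k$ guards cannot see all of $\Pi$, or find at
  most $8k$ guards that see all of $\Pts_N$. Their coordinates are
  rationals with $O(L+N)$ bits.
\end{lemma}

\begin{proof}
  Run the randomized algorithm of Section~\ref{sec:main} on $\Pts_N$,
  with all visibility regions as ranges, and with unit demands and
  weights. By Lemma~\ref{lem:vis} we may take $d=7$ and $t=8$. Since
  $\log|\Pts_N|=O(L+N)$, there are $k^{O(1)}(L+N)$ rounds.

  To maintain the masses, overlay the visibility regions of all the
  guards chosen so far, and cut the overlay into points, open segments
  and open triangles. All grid points in one piece have the same mass.
  The number of grid points in a rational convex polygon can be
  computed in polynomial time \cite{Bar94}. So we can compute the mass
  of each piece, and sample a grid point by choosing a piece and then
  using binary search on the coordinates. The same counting gives the
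  mass of $\Fail(S)$ for a set $S$ of guards, and tests whether $S$
  sees all of $\Pts_N$.

  To solve the problem on a sample $\Qts$, overlay the visibility
  regions of the points of $\Qts$ in the same way. Visibility is
  symmetric, so the centroids of the pieces realize all possible
  traces on $\Qts$, and we use them as the candidate guards. They have
  $O(L+N)$ bits in every round, because $\Qts$ always consists of grid
  points.
\end{proof}

Guards that see a very fine grid may still miss thin slivers of $\Pi$.
The next lemma, proved in Appendix~\ref{app:snap}, removes the slivers
by moving the guards slightly. No guard is added.

\begin{lemma}
  \label{lem:snap}
  There is a computable function $\phi$ with the following property.
  Let $N=\phi(K)L$. Given $K$ guards with rational coordinates that
  see all of $\Pts_N$, one can compute $K$ guards with real algebraic
  coordinates that see all of $\Pi$. The running time is a computable
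  function of $K$ times a polynomial in the input length.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gallery}]
  For $j=1,2,\ldots$, apply Lemma~\ref{lem:grid} with parameter $j$
  and $N=\phi(8j)L$, until it returns guards. This happens for some
  $j\le k$. Repeat a guard if necessary so that there are exactly
  $8j$, and apply Lemma~\ref{lem:snap}.
\end{proof}

\section{Conclusions}

For shapes of constant description complexity in $\RR^d$, the best
ratio achievable in fixed-parameter time is $d+1$, assuming ETH, and
it is the same for set cover and for multi-cover. The algorithm gets
past the integrality gap by sampling whole near-solutions instead of
single ranges.

The lower bound uses shapes whose complexity grows as the ratio
approaches $d+1$. It does not determine the best ratio for any one
simple family. Can the ratio $3$ be improved for rectangles, or for
triangles, in the plane? It would also be interesting to know whether
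a constant ratio is possible in time $2^{O(k)}(n+m)^{O(1)}$, and to
find the best ratio for the art gallery problem.

\appendix

\section{From a fine grid to the whole polygon}
\label{app:snap}

Here we prove Lemma~\ref{lem:snap}. The plan is to move the guards so
that every near-degeneracy among their lines of sight becomes an exact
degeneracy. After that, an unseen region cannot be thin, and it would
contain a grid point that the original guards did not see.

\paragraph{The polynomials.}
View $K$ guards $G=(g_1,\ldots,g_K)$ as a point of the box
$\mathcal B=[-2^{L+1},2^{L+1}]^{2K}$. All distances are in the maximum
norm. For points $a,b$ in the plane, let
$\psi_{ab}(p)=\det(b-a,\,p-a)$. This is an affine function of $p$,
which we identify with its coefficient vector in $\RR^3$. A
\emph{form} is one of the functions $\psi_{uv}$ and $\psi_{g_iv}$,
where $u,v$ are vertices of $\Pi$, or the constant function
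$\mathbf 1$.

Let $\mathcal D$ consist of the determinants of all triples of forms,
together with all the values $\psi_{uv}(g_i)$. These are $(nK)^{O(1)}$
polynomials in $G$, of degree at most three, with integer coefficients
of $O(L)$ bits. They lie in a vector space of dimension at most
$D=(2K+1)^3$, and each involves at most six variables. Hence there is
$B=2^{cL}$, with $c$ an absolute integer constant, such that the
following hold for $G\in\mathcal B$ and $p\in[-2^{L+1},2^{L+1}]^2$.
Each member of $\mathcal D$ is $B$-Lipschitz and has absolute value at
most $B$. For each form $\psi$, the value $\psi(p)$ is a $B$-Lipschitz
function of $(G,p)$.

The next lemma is a standard effective form of the {\L}ojasiewicz
inequality.

\begin{lemma}
  \label{lem:loj}
  There is a computable integer $\chi=\chi(K)\ge1$ with the following
  property. Let $a\ge L$ be an integer. If at most $D$ given members
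  of $\mathcal D$ all have absolute value at most $2^{-\chi a}$ at
  $G\in\mathcal B$, then they have a common real zero at distance less
  than $2^{-a}$ from $G$.
\end{lemma}

\begin{proof}
  The points of $\mathcal B$ that have no common zero at distance less
  than $2^{-a}$ form a compact set. If it is empty, there is nothing
  to prove. Otherwise, the largest absolute value of the given
  polynomials attains a minimum $\xi>0$ on this set. The number $\xi$
  is defined by a first-order formula over the reals, in which the
  degrees and the numbers of variables and polynomials are bounded in
  terms of $K$, and the coefficients are integers with $O(a)$ bits.
  Quantifier elimination multiplies the bit length by a computable
  factor that depends only on $K$ \cite[Chapter~14]{BPR06}. So $\xi$
  is a root of a nonzero integer polynomial whose coefficients have
  $O_K(a)$ bits. Cauchy's bound on nonzero roots gives
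  $\xi>2^{-\chi a}$ for a suitable $\chi$.
\end{proof}

\paragraph{Moving the guards.}
Define $a_0=L$ and $a_{j+1}=\chi\cdot(a_j+2cL+3)$. Choose $\phi(K)$ so
that $N=\phi(K)L\ge a_{D+1}$ for every $L\ge1$. Let $G$ be the given
guards, and let $V_j$ be the linear span of the members of
$\mathcal D$ that have absolute value at most $2^{-a_j}$ at $G$. Since
$V_0\supseteq V_1\supseteq\cdots\supseteq V_{D+1}$, there is an index
$j\le D$ with $V_j=V_{j+1}$. Put
\[
  \theta=2^{-a_j}\qquad\text{and}\qquad
  \rho=\frac{\theta}{8B^2}=2^{-(a_j+2cL+3)},
\]
and note that $2^{-N}\le\rho$. Choose a basis of $V_{j+1}$ among the
members of $\mathcal D$ that have absolute value at most
$2^{-a_{j+1}}$ at $G$. By Lemma~\ref{lem:loj}, this basis has a common
zero $G'=(g_1',\ldots,g_K')$ at distance less than $\rho$ from $G$.

Finding $G'$ means solving at most $D$ cubic equations and $4K$ linear
inequalities in $2K$ variables. This takes time bounded by a
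computable function of $K$ times a polynomial in the bit length
\cite[Chapter~13]{BPR06}. The other steps are linear algebra.

A member of $\mathcal D$ either lies in $V_j$, or has absolute value
greater than $\theta$ at $G$. Since $B\rho<\theta/2$,
\begin{equation}
  \label{eq:gap}
  \text{at $G'$, each member of $\mathcal D$ is zero or has absolute
    value at least $\theta/2$.}
\end{equation}

Fix a triangulation of $\Pi$. Each $g_i$ lies in one of its triangles,
which is defined by three inequalities $\psi_{uv}\ge0$. At $g_i'$
these three values exceed $-\theta/2$, so by \eqref{eq:gap} they are
nonnegative. Thus all the new guards lie in $\Pi$.

\paragraph{The new guards see everything.}
Suppose that they do not. Visibility regions are closed, so the unseen
part of $\Pi$ contains an open disk. Choose an unseen point $p_0$ in
the interior of a triangle $\tau$ of the triangulation, that lies on
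no line through two distinct points among the vertices and the new
guards. Each segment $g_i'p_0$ leaves $\Pi$. By the choice of $p_0$,
it crosses some edge $u_iv_i$ of $\Pi$ transversally, at a point
interior to both segments. Name the endpoints so that
$\psi_{u_iv_i}(g_i')>0$. Then the points $p$ for which $g_i'p$ crosses
this edge in this way are exactly those with
\[
  -\psi_{u_iv_i}(p)>0,\qquad \psi_{g_i'u_i}(p)>0,\qquad
  -\psi_{g_i'v_i}(p)>0 .
\]
Let $\Psi$ consist of these $3K$ signed forms and of the three forms
that are positive on the interior of $\tau$ and define it. The set
where all members of $\Psi$ are positive is open, convex and bounded,
and it contains $p_0$. Its closure is a convex polygon.

Each vertex $z$ of this polygon is the unique common zero of two forms
$\psi_1,\psi_2\in\Psi$. By Cramer's rule, every $\psi\in\Psi$
satisfies
\[
  \psi(z)=\frac{\det(\psi_1,\psi_2,\psi)}{\det(\psi_1,\psi_2,\mathbf 1)} .
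\]
This value is nonnegative, so by \eqref{eq:gap} it is either zero or
at least $\theta/(2B)$. Let $z^*$ be the centroid of three vertices of
the polygon. They are not collinear, so no member of $\Psi$ vanishes
at all three. Hence $\psi(z^*)\ge\theta/(6B)$ for every $\psi\in\Psi$.

Let $p$ be a point of $2^{-N}\ZZ^2$ at distance at most $\rho$ from
$z^*$. Replacing $(G',z^*)$ by $(G,p)$ changes the value of each form
by at most $B\rho=\theta/(8B)$, so all these values stay positive. In
particular $p$ lies in $\tau$, and so $p\in\Pts_N$. Moreover
$\psi_{u_iv_i}(g_i')\ge\theta/2$ by \eqref{eq:gap}, which gives
$\psi_{u_iv_i}(g_i)>0$. Therefore, for every $i$, the segment $g_ip$
crosses the edge $u_iv_i$ transversally at a point interior to both.
No guard of $G$ sees $p$, contrary to the hypothesis. This completes
the proof of Lemma~\ref{lem:snap}. \qed

\end{document}
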